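# Monotonicity of the misclassification rate of optimal *K*-means clustering with two clusters: Multivariate homoscedastic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the expected misclassification rate (EMCR) of *K*-means clustering for a mixture of two clusters in the population (infinite sample) setting. The clusters are elliptical, of any dimension, and share an arbitrary positive definite scatter matrix. Their univariate marginal density is assumed to be positive, continuous and unimodal, and to satisfy one inequality. The inequality holds in the normal, log-concave and finite-variance $t$ cases. We prove that the EMCR of the globally optimal *K*-means rule decreases as the mixing proportions become more balanced, and as the means move apart along a fixed line. The decrease is strict unless the EMCR stays at $\frac12$. For normal clusters we also determine exactly when this rule attains the Bayes EMCR.

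These results extend the univariate normal analysis of Qiu and Tamhane (2007) and correct it in two places. The *K*-means threshold need not be unique. For univariate normal clusters with unequal variances, the optimal threshold is monotone in the mixing proportion if and only if an explicit separation condition holds.

*MSC:* 62H30

*Keywords:* Bayes rule; Clustering; Elliptical distribution; *K*-means algorithm; Misclassification rate; Mixture model; Principal points

## 1. Introduction

The *K*-means algorithm (MacQueen, 1967) partitions data by minimizing the squared distances to the cluster centers. The mixture model (MM) method instead fits a probability model and applies the estimated Bayes rule. Only the second method takes account of the mixing proportions and of correlations. *K*-means is known to favor clusters of similar sizes (Xiong et al., 2009), so its accuracy may be expected to suffer when the true clusters are unbalanced.

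Qiu and Tamhane (2007), referred to below as QT, examined this effect for two univariate normal clusters. Their Propositions 3 and 4 state that, under homoscedasticity, the asymptotic *K*-means threshold is unique and monotone in the mixing proportion $\eta$, and that the expected misclassification rate (EMCR) decreases as $\eta$ approaches $\frac12$. They left the multivariate case for future work. There the direction of the *K*-means hyperplane also depends on $\eta$, so no fixed projection reduces the problem to one dimension.

Qiu (2010) studied how the *K*-means line turns as two bivariate normal clusters become elongated, and compared error rates by simulation. In the literature on principal points (Flury, 1990), Yamamoto and Shinozaki (2000a) studied uniqueness for symmetric univariate mixtures. Yamamoto and Shinozaki (2000b) and Kurata and Qiu (2011) located the optimal centers for mixtures of spherical distributions. For balanced normal mixtures, Chakravarti et al. (2019) studied the split made by a symmetrized version of 2-means, and Serov et al. (2026) analyzed the population centers in the isotropic case. To our knowledge, monotonicity of the EMCR under a general covariance matrix has not been established.

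Our main result, Proposition 3, establishes it for the globally optimal population rule with two clusters. It holds in every dimension, for every common scatter matrix, and for the class of elliptical distributions defined in Section 2. It covers the separation between the means as well as the mixing proportion. The proof does not use uniqueness of the threshold, which in fact fails. The comparison of maximizers follows the method of increasing differences of Topkis (1978). The main new step is Lemma 5, which shows that the elasticity of the optimal univariate criterion with respect to the separation is monotone.

The paper is organized as follows. Section 2 gives the model and assumptions, and Section 3 describes the two methods. Section 4 treats the univariate homoscedastic case. Section 5 proves the multivariate results. Section 6 gives the exact condition for monotonicity of the threshold in the univariate normal heteroscedastic case. Section 7 concludes.

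## 2. Problem formulation and notation

An observation $X\in\mathbb R^m$ belongs to cluster $C_1$ with probability $\eta\in(0,1)$ and to $C_2$ with probability $1-\eta$. Except in Section 6, the model is

$$X\mid C_k\ \sim\ \mu_k+\Sigma^{1/2}\mathbf Z\qquad(k=1,2),\tag{2.1}$$

where $\Sigma$ is positive definite and $\mathbf Z$ is spherically symmetric with finite second moments. Let $Z$ be the first coordinate of $\mathbf Z$. We assume that $Z$ has a positive continuous density $g$ that is nonincreasing on $[0,\infty)$, and we denote its c.d.f. by $G$. Put

$$A(x)=E|Z-x|,\qquad B(x)=A'(x)=2G(x)-1,\qquad T(x)=\int_x^\infty zg(z)\,dz .$$

Then $A(x)=xB(x)+2T(x)$. The function $A$ is even and increasing on $[0,\infty)$. The function $B$ is odd and concave on $[0,\infty)$, so

$$B(x)/x\ \text{ is nonincreasing}\quad\text{and}\quad 2g(x)\le B(x)/x\qquad(x>0).\tag{2.2}$$

Our last standing assumption is

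$$H(x):=x-A(x)B(x)>0\qquad(x>0).\tag{C}$$

By (3.2) below, it says that the *K*-means algorithm, applied to the single distribution $g$, always moves its threshold toward the center. It is a global form of the condition $2g(0)A(0)<1$ of Flury (1990). Part (b) of the next lemma is classical (see Tarpey, 1994).

**Lemma 1.** *(a) If $g$ is the standard normal density, or a $t$ density with $\nu>2$ degrees of freedom, then $A(x)B(x)/x$ is strictly increasing on $(0,\infty)$ and (C) holds. (b) If $g$ is log-concave, then (C) holds.*

**Proof.** (a) Put $\kappa(x)=T(x)/g(x)-x^2$. This equals $1-x^2$ in the normal case and $[\nu-(\nu-2)x^2]/(\nu-1)$ in the $t$ case, so $\kappa'<0$ for $x>0$. Differentiation gives

$$\left(\frac{AB}{x}\right)'=\frac{2g}{x^2}(2xT-\kappa B),\qquad (2xT-\kappa B)'=-\kappa'B>0 .$$

Since $2xT-\kappa B$ vanishes at $0$, the function $AB/x$ is strictly increasing. Its limit at infinity is $1$, which gives (C).

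(b) Let $n(x)=E(Z-x\mid Z>x)$. Then $H(x)=2G(x)G(-x)[n(-x)-n(x)]$. For a log-concave density, $n$ is nonincreasing (Bagnoli and Bergstrom, 2005). If $n$ were constant on $[-x,x]$, the identity $n'=ng/(1-G)-1$ would make the hazard rate constant there. Then $g$ would be strictly decreasing on $[-x,x]$, contrary to symmetry. □

The EMCR of a two-set partition is its probability of misclassification under the better of the two matchings of sets with clusters. In model (2.1) the isometry $X\mapsto\mu_1+\mu_2-X$ interchanges $\eta$ and $1-\eta$. It is therefore enough to consider $\eta\le\frac12$ in that model.

## 3. Review of the two clustering methods

### 3.1. *K*-means algorithm

An *optimal K-means rule* assigns $X$ to the nearer of two centers $a_1,a_2$ that minimize $E\min_k\|X-a_k\|^2$. These rules are the large-sample targets of the *K*-means criterion (Pollard, 1981). There may be more than one, and our statements apply to every choice. We use the following standard reduction.

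**Lemma 2.** *The optimal rules are the partitions $\{u^\top X>c\}$, $\{u^\top X\le c\}$ for which the unit vector $u$ and the number $c$ maximize*

$$(E|u^\top X-c|)^2-(u^\top EX-c)^2.\tag{3.1}$$

**Proof.** Write the centers as $w\pm ru$ with $r\ge0$, and put $c=u^\top w$. The criterion equals

$$\operatorname{tr}\operatorname{Cov}(X)+\|EX-w\|^2-2rE|u^\top X-c|+r^2 .$$

For fixed $(u,c)$ it is minimized by $r=E|u^\top X-c|>0$ and $w=EX+(c-u^\top EX)u$. The minimum is $\operatorname{tr}\operatorname{Cov}(X)$ minus (3.1). □

For univariate $X$ with c.d.f. $F$, write

$$h(c)=E|X-c|,\qquad W(c)=h(c)^2-(c-EX)^2,\qquad D(c)=\tfrac12W'(c)=hh'-(c-EX).$$

We have $W=\operatorname{Var}X-\operatorname{Var}|X-c|$; the variance of this folded variable was used by Siffer et al. (2018) to test unimodality. We also have $W=4M_+M_-$, where $M_+=E(X-c)_+$ and $M_-=E(c-X)_+$. Thus $0<W\le\operatorname{Var}X$, and $W(c)\to0$ as $|c|\to\infty$.

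Since $D=2[FM_+-(1-F)M_-]$, one step of the algorithm replaces the threshold $c$ by

$$L(c)=\tfrac12\left[E(X\mid X\le c)+E(X\mid X>c)\right]=c+\frac{D(c)}{4F(c)[1-F(c)]}.\tag{3.2}$$

The zeros of $D$ are therefore the solutions of QT's threshold equation (4.8).

### 3.2. MM method

As in QT, we identify the asymptotic MM rule with the Bayes rule and denote its EMCR by $R^*(\eta)$. Being an infimum of affine functions, $R^*$ is concave. In model (2.1) it is also symmetric about $\frac12$, and hence nondecreasing on $(0,\frac12]$.

## 4. Univariate homoscedastic mixtures with two clusters

Write $q=\eta\le\frac12$ and $p=1-\eta$. After standardization the observation is $Z$ in $C_2$ and $Z+\delta$ in $C_1$, where $\delta\ge0$. Denote the threshold by $x$ and put $y=\delta-x$. In QT's notation, $c=\mu_2-\sigma x$. We have $x-q\delta=px-qy$ and

$$h=pA(x)+qA(y),\qquad h'=pB(x)-qB(y),\qquad D=hh'-(px-qy).\tag{4.1}$$

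Assigning the observations above $x$ to $C_1$ gives the error rate

$$e=pG(-x)+qG(-y).\tag{4.2}$$

We regard these quantities as functions of $(x,\delta,q)$. Subscripts $x$, $\delta$ and $q$ on them denote partial derivatives.

### 4.1. Threshold of the *K*-means algorithm

Define the convex region

$$\mathcal R(q)=\{(x,\delta):\delta>0,\ q\delta\le x\le\delta/2\}.$$

On $\mathcal R(q)$ we have $0<x\le y$ and $px\ge qy$.

**Lemma 3.** *We have $D>0$ for $x<q\delta$ and $D<0$ for $x>\delta/2$. Moreover, $h'\ge0$ on $\mathcal R(q)$.*

**Proof.** We claim that, for any positive weights with $p+q=1$, the inequalities $x\le y$ and $px<qy$ imply $D>0$.

If $x\le0$, put $z=-x$, so that $0\le z\le y$ and $y>0$. Since $A$ and $B$ both increase on $[0,\infty)$, Chebyshev's sum inequality and (C) give

$$-hh'=[pA(z)+qA(y)][pB(z)+qB(y)]\le pA(z)B(z)+qA(y)B(y)<pz+qy .$$

This is the inequality $D>0$.

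If $0<x\le y$, then (2.2) gives

$$h\le A(y),\qquad h'\ge\frac{B(y)}{y}(px-qy).\tag{4.3}$$

When $px-qy<0$, it follows from (C) that $hh'\ge[A(y)B(y)/y](px-qy)>px-qy$. This proves the claim.

Interchanging $(p,x)$ and $(q,y)$ changes the sign of $D$. Hence $y\le x$ and $qy<px$ imply $D<0$. For $q\le\frac12$, the first case covers $x<q\delta$ and the second covers $x>\delta/2$. The last assertion follows from (4.3). □

In particular, the only optimal threshold is $0$ when $\delta=0$, and it is $\delta/2$ when $q=\frac12$.

**Lemma 4.** *(a) For $0<x<\delta$, the ratio $D/(pq)$ is strictly increasing in $q$. (b) On $\mathcal R(q)$ we have $D_\delta>0$.*

**Proof.** Expanding (4.1) gives

$$\frac{D}{pq}=-\frac pqH(x)+\frac qpH(y)+A(y)B(x)-A(x)B(y)+y-x ,$$

so (a) follows from (C). Next,

$$D_\delta=q\,[1+B(y)h'-2g(y)h].$$

On $\mathcal R(q)$ we have $h'\ge0$. Also $2g(y)h\le A(y)B(y)/y<1$ by (2.2), (4.3) and (C). This proves (b). □

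### 4.2. EMCR of the *K*-means algorithm

Suppose that $(x,\delta)\in\mathcal R(q)$, $(\tilde x,\tilde\delta)\in\mathcal R(\tilde q)$ and $(x,\delta,q)\le(\tilde x,\tilde\delta,\tilde q)$ coordinatewise. The *standard path* between these triples first follows the segment from $(x,\delta)$ to $(\tilde x,\tilde\delta)$ at fixed $q$, and then raises $q$ to $\tilde q$. All three coordinates are nondecreasing along it. The regions are convex and shrink as $q$ grows, so every point of the path lies in the region belonging to its own value of $q$.

**Proposition 1.** *Let $0\le\delta\le\tilde\delta$ and $0<q\le\tilde q\le\frac12$, with $\tilde\delta>0$ and $(\delta,q)\ne(\tilde\delta,\tilde q)$. Let $x,\tilde x$ be any optimal thresholds for these two parameter pairs, and let $e,\tilde e$ be their EMCRs. Then $x<\tilde x$ and $\tilde e<e\le\frac12$.*

**Proof.** By Lemma 3, optimal thresholds have $x,y\ge0$. Hence (4.2) is at most $\frac12$ and is the EMCR. If $\delta=0$, then $x=0$ and $e=\frac12$, while $0<\tilde x\le\tilde\delta/2$ and $\tilde e<\frac12$. So assume $\delta>0$.

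To prove $x<\tilde x$ it suffices to change one parameter at a time. Suppose that $\tilde x\le x$, and write $\tilde D$, $\tilde W$ for the functions at the new parameters.

If only $q$ changes, Lemma 4(a) gives $\tilde D/(\tilde p\tilde q)>D/(pq)$ on $[\tilde x,x]$. If only $\delta$ changes, then $q\tilde\delta\le\tilde x\le x\le\delta/2$. The rectangle $[\tilde x,x]\times[\delta,\tilde\delta]$ then lies in $\mathcal R(q)$, and Lemma 4(b) gives the same inequality.

This inequality rules out $\tilde x=x$, where both derivatives would vanish. If $\tilde x<x$, integrating it yields

$$\frac{\tilde W(x)-\tilde W(\tilde x)}{\tilde p\tilde q}>\frac{W(x)-W(\tilde x)}{pq}\ge0,$$

contrary to the optimality of $\tilde x$. Hence $x<\tilde x$.

Along the standard path,

$$e_x=qg(y)-pg(x)\le0,\qquad e_\delta=-qg(y)<0,\qquad e_q=G(-y)-G(-x)\le0.\tag{4.4}$$

The first inequality is strict when $q<\frac12$. Since either $\delta<\tilde\delta$ or $q<\frac12$, we obtain $\tilde e<e$. □

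Monotonicity in $q$ also holds for the algorithm itself, whether or not it finds the optimum.

**Proposition 2.** *Fix $\delta>0$ and a starting threshold $x_0$. The iteration (3.2) converges to a limit $x(q)$. On $(0,\frac12]$, this limit is strictly increasing in $q$ and its EMCR is strictly decreasing.*

**Proof.** The map $L$ is continuous and increasing. The iterates therefore stay at $x_0$ if $D(x_0)=0$. Otherwise they converge monotonically to the nearest zero of $D$ in the direction given by the sign of $D(x_0)$. This zero exists by Lemma 3.

Let $q<\tilde q$. By Lemmas 3 and 4(a), $D(x)\ge0$ implies $\tilde D(x)>0$ for every real $x$. There are three cases.

1. If $D(x_0)\ge0$, then $\tilde D>0$ on $[x_0,x(q)]$.
2. If $\tilde D(x_0)\le0$, then $D<0$ on $[x(\tilde q),x_0]$.
3. Otherwise $D(x_0)<0<\tilde D(x_0)$, and $x(q)<x_0<x(\tilde q)$.

In each case $x(q)<x(\tilde q)$. Both limits lie in their regions by Lemma 3, so (4.4) completes the proof. □

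**Remark 1.** The uniqueness asserted in QT's Proposition 3 is false. Take normal clusters with $\delta=10$ and $q=0.01$. Then (4.1) gives the following values, rounded as shown.

| $x$ | $h$ | $h'$ | $px-qy$ | $D$ |
|---|---|---|---|---|
| 1 | 1.2450 | 0.6659 | 0.90 | −0.071 |
| 3 | 3.0408 | 0.9773 | 2.90 | 0.072 |

By Lemma 3, $D$ has zeros in each of $[0.1,1)$, $(1,3)$ and $(3,5]$. QT's argument shows that a threshold determines $\eta$, which does not give the converse. A multimodal thresholding criterion for unbalanced populations was observed in image analysis by Kittler and Illingworth (1985).

For $\delta=10$ even the optimal threshold is nonunique at some $q$. Otherwise it would be continuous in $q$, and would increase from the limit $0$ at $q=0$ to $5$ at $q=\frac12$. It would thus pass through $1$ before $3$. But by the table and Lemma 4(a), $D(1)=0$ requires $q>0.01$, whereas $D(3)=0$ requires $q<0.01$.

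## 5. Multivariate homoscedastic mixtures with two clusters

### 5.1. The optimal univariate criterion

To compare projections we need the optimal value

$$V(\delta,q)=\max_xW(x,\delta,q)>0 .$$

By Lemma 3, the maximum can be taken over a fixed compact interval when $\delta$ is bounded. Since $W$ is continuously differentiable, $V(\cdot,q)$ is locally Lipschitz on $[0,\infty)$. Its elasticity

$$\varepsilon(\delta,q)=\delta V_\delta(\delta,q)/V(\delta,q)$$

therefore exists for almost every $\delta>0$.

**Lemma 5.** *Wherever it exists, $0<\varepsilon<2$. If $0<\delta\le\tilde\delta$, $0<q\le\tilde q\le\frac12$ and $(\delta,q)\ne(\tilde\delta,\tilde q)$, then $\varepsilon(\delta,q)<\varepsilon(\tilde\delta,\tilde q)$ whenever both exist.*

**Proof.** Let $x$ be optimal at $(\delta,q)$. The function $V(\cdot,q)-W(x,\cdot,q)$ is nonnegative and vanishes at $\delta$. Hence $V_\delta=W_\delta$ whenever $V_\delta$ exists. Using $hh'=x-q\delta$, we get

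$$V_\delta=2qhB(y)+2q(x-q\delta)=2qh[B(y)+h']=2pqh[B(x)+B(y)].$$

The same relation and the identity $A(z)=zB(z)+2T(z)$ give

$$V=h\,[h-h'(px-qy)]=h\,\{pq\delta[B(x)+B(y)]+2pT(x)+2qT(y)\}.$$

Consequently

$$\varepsilon=\frac{2}{1+2\rho/\omega},\qquad\text{where}\quad \rho=\frac{T(x)}{q}+\frac{T(y)}{p},\quad \omega=\delta[B(x)+B(y)].\tag{5.1}$$

Both $\rho$ and $\omega$ are positive, so $0<\varepsilon<2$.

Now regard $\rho$ and $\omega$ as functions of $(x,\delta,q)$. On $\mathcal R(q)$ we have $px\ge qy>0$, $g(x)\ge g(y)$ and $T(x)\ge T(y)$. Therefore

$$\rho_x=-\frac{pxg(x)-qyg(y)}{pq}\le0,\qquad \rho_\delta=-\frac{yg(y)}{p}<0,\qquad \rho_q=-\frac{T(x)}{q^2}+\frac{T(y)}{p^2}\le0,$$

and the last inequality is strict for $q<\frac12$. Also

$$\omega_x=2\delta[g(x)-g(y)]\ge0,\qquad\omega_\delta>0,\qquad\omega_q=0 .$$

By Proposition 1, optimal thresholds for the two parameter pairs satisfy $x<\tilde x$, so the two triples are joined by a standard path. The derivatives above show that $\rho/\omega$ is strictly smaller at the end of this path than at its start. The result follows from (5.1). □

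**Corollary 1.** *For $0\le\delta_1<\delta_2$, the ratio $V(t\delta_2,q)/V(t\delta_1,q)$ exceeds $1$ and is strictly increasing in each of $t>0$ and $q\in(0,\frac12]$. The function $V(\delta,q)/\delta^2$ is strictly decreasing in $\delta>0$.*

**Proof.** The function $\log V(\cdot,q)$ is locally Lipschitz on $[0,\infty)$. Hence the logarithm of the ratio is the finite integral $\int_{\delta_1}^{\delta_2}\varepsilon(tz,q)\,dz/z$. Lemma 5 gives the first assertion. The second follows from $\varepsilon<2$. □

### 5.2. EMCR of the *K*-means algorithm

We now state the main result. Denote the largest eigenvalue of $\Sigma$ by $\lambda_{\max}$.

**Proposition 3.** *Consider model (2.1) under the assumptions of Section 2, with any $m\ge1$ and any positive definite $\Sigma$. Let $\mu_1-\mu_2=tv$, where $v\ne0$ is fixed. Suppose that*

$$0<t\le\tilde t,\qquad0<\eta\le\tilde\eta\le\tfrac12,\qquad(t,\eta)\ne(\tilde t,\tilde\eta).$$

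*Let $e$ and $\tilde e$ be the EMCRs of any optimal K-means rules at $(t,\eta)$ and $(\tilde t,\tilde\eta)$. Then*

$$\text{either}\quad\tilde e<e\le\tfrac12\qquad\text{or}\quad\tilde e=e=\tfrac12 .$$

*If $v$ is not orthogonal to the eigenspace of $\lambda_{\max}$, then $\tilde e<e<\frac12$.*

**Proof.** Orient each unit vector $u$ so that $u^\top v\ge0$, and put

$$s(u)=(u^\top\Sigma u)^{1/2},\qquad\delta(u)=u^\top v/s(u).$$

By spherical symmetry, $u^\top(X-\mu_2)/s(u)$ follows the model of Section 4 with separation $t\delta(u)$. By Lemma 2, an optimal rule therefore consists of a direction $u$ that maximizes the continuous function

$$s(u)^2\,V(t\delta(u),\eta),\tag{5.2}$$

together with an optimal threshold for that univariate model.

Let $u$ and $\tilde u$ be the directions of the two rules. We claim that

$$\delta(u)\le\delta(\tilde u).\tag{5.3}$$

If not, Corollary 1 and the optimality of $u$ give

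$$\frac{V(\tilde t\delta(u),\tilde\eta)}{V(\tilde t\delta(\tilde u),\tilde\eta)}>\frac{V(t\delta(u),\eta)}{V(t\delta(\tilde u),\eta)}\ge\frac{s(\tilde u)^2}{s(u)^2}.$$

Then $u$ is strictly better than $\tilde u$ at $(\tilde t,\tilde\eta)$, which is a contradiction.

If $\delta(\tilde u)=0$, then (5.3) gives $\delta(u)=0$, and $e=\tilde e=\frac12$. If $\delta(\tilde u)>0$, the pairs $(t\delta(u),\eta)$ and $(\tilde t\delta(\tilde u),\tilde\eta)$ are ordered and distinct. Proposition 1 then gives $\tilde e<e\le\frac12$.

Finally, suppose that a unit eigenvector $u_1$ for $\lambda_{\max}$ has $u_1^\top v>0$. By Corollary 1, the value of (5.2) at $u_1$ exceeds $\lambda_{\max}V(0,\eta)$. This number bounds (5.2) at every $u$ orthogonal to $v$. So every optimal direction has $\delta(u)>0$, and (4.2) is less than $\frac12$. □

Inequality (5.3) shows that imbalance acts on the direction as well as on the threshold. As the proportions become more unequal, the standardized separation along the chosen direction can only decrease.

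**Remark 2.** Condition (C) cannot simply be dropped. Let $m=1$ and let $g$ be the density of $0.9\,\mathrm N(0,1)+0.1\,\mathrm N(0,100)$. Then $2g(0)A(0)=(2/\pi)(0.91)(1.9)>1$, so $A(x)^2-x^2$ has a strict local minimum at $0$. As $\delta\to0$, $W$ converges uniformly to this function. The optimal thresholds therefore accumulate only at its maximizers $x^*$, which are bounded away from $0$. The corresponding limiting EMCR is $\frac12-\frac12(1-2\eta)|B(x^*)|$. For small $\delta$ the EMCR is thus smaller at $\eta=\frac14$ than at $\eta=\frac12$.

### 5.3. Comparison with the MM method

Now take $t=1$, so that $v=\mu_1-\mu_2$, and put $\delta_0=v^\top v/(v^\top\Sigma v)^{1/2}$. The rule that assigns $X$ to the nearer true mean has error rate $G(-\delta_0/2)$ for every $\eta$.

**Corollary 2.** *Under the assumptions of Proposition 3, the EMCR $e$ of every optimal K-means rule satisfies*

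$$R^*(\eta)\le R^*(\tfrac12)\le G(-\delta_0/2)\le e,$$

*and the last inequality is strict if $\eta\ne\frac12$. The excess $e-R^*(\eta)$ is nonincreasing in $\eta$ on $(0,\frac12]$.*

**Proof.** The first two inequalities follow from Section 3.2 and the optimality of the Bayes rule.

For $\delta(u)>0$, the value of (5.2) is $(u^\top v)^2V(\delta(u),\eta)/\delta(u)^2$. By Corollary 1, any direction with $\delta(u)>\delta_0$ is strictly worse than $v/\|v\|$. So an optimal direction has $\delta(u)\le\delta_0$. Comparing $(\delta(u),\eta)$ with $(\delta_0,\frac12)$ by Proposition 1 gives the third inequality and its strictness. The last assertion follows from Proposition 3 and Section 3.2. □

In one dimension, equal mixing proportions make the two methods agree. In higher dimensions more is needed. The competition between principal axes in the next result is of the kind studied by Chakravarti et al. (2019).

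**Proposition 4.** *For normal clusters with common covariance matrix $\Sigma$, some optimal K-means rule attains the Bayes EMCR if and only if $\eta=\frac12$, $\Sigma v=\lambda v$ for some $\lambda$, and*

$$\sqrt\lambda\;A\!\left(\frac{\|v\|}{2\sqrt\lambda}\right)\ge\sqrt{\frac{2\lambda_{\max}}{\pi}}.\tag{5.4}$$

*If $\Sigma v=\lambda v$ and (5.4) fails, then every optimal rule has EMCR $\frac12$, for every $\eta$.*

**Proof.** Let $\Phi$ be the standard normal c.d.f. Here $R^*(\frac12)=\Phi(-\frac12(v^\top\Sigma^{-1}v)^{1/2})$. By the Cauchy–Schwarz inequality, $\delta_0^2\le v^\top\Sigma^{-1}v$, with equality exactly when $v$ is an eigenvector. Corollary 2 therefore shows that the first two conditions are necessary. Assume that they hold.

By Lemma 3, $V(\delta,\frac12)=A(\delta/2)^2$. Thus (5.2) equals $J((u^\top v)^2,s(u)^2)$, where

$$J(\alpha,\beta)=\beta\,A\!\left(\tfrac12\sqrt{\alpha/\beta}\right)^2 .$$

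The function $z\mapsto A(\sqrt z/2)^2$ has derivative $A(\theta)B(\theta)/(4\theta)$, where $\theta=\sqrt z/2$. It is convex by Lemma 1(a), so its perspective $J$ is convex. By Corollary 1, $J$ is increasing in $\beta$.

With $\tau=(u^\top v)^2/\|v\|^2$ we have $s(u)^2\le\tau\lambda+(1-\tau)\lambda_{\max}$. Hence

$$J((u^\top v)^2,s(u)^2)\le\tau J(\|v\|^2,\lambda)+(1-\tau)J(0,\lambda_{\max}).$$

Condition (5.4) says that $J(\|v\|^2,\lambda)\ge J(0,\lambda_{\max})$. If it holds, then $v/\|v\|$ is optimal and gives the Bayes rule.

If it fails, then $\lambda<\lambda_{\max}$, because $A\ge A(0)=\sqrt{2/\pi}$. An eigenvector for $\lambda_{\max}$ is then orthogonal to $v$ and attains $J(0,\lambda_{\max})$. So every optimal direction has $\tau=0$ and EMCR $\frac12$. Proposition 3 extends this value from $\eta=\frac12$ to all $\eta$. □

## 6. Univariate normal heteroscedastic mixtures with two clusters

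Let the clusters be $\mathrm N(\mu_1,\sigma_1^2)$ and $\mathrm N(\mu_2,\sigma_2^2)$, with $\Delta=\mu_2-\mu_1>0$ and $\sigma_1\le\sigma_2$. Now $\eta$ ranges over $(0,1)$. Using the standard normal $A$ and $B$, put

$$A_k(z)=\sigma_kA(z/\sigma_k),\qquad B_k(z)=B(z/\sigma_k),\qquad P_k(z)=A_k(z)^2-z^2 .$$

By (C), the even function $P_k$ has $P_k'(z)=2[A_k(z)B_k(z)-z]<0$ for $z>0$. The criterion is

$$W(c)=\eta^2P_1(c-\mu_1)+(1-\eta)^2P_2(c-\mu_2)+2\eta(1-\eta)Q(c),\tag{6.1}$$

where

$$Q(c)=A_1(c-\mu_1)A_2(c-\mu_2)-(c-\mu_1)(c-\mu_2).$$

The bounds $0<W\le\operatorname{Var}X$ show that $P_1$, $P_2$ and $Q$ are bounded.

### 6.1. Threshold of the *K*-means algorithm

QT's Proposition 6 asserts that the threshold always decreases in $\eta$. The following result gives the exact range of parameters in which the optimal threshold does so.

**Proposition 5.** *If*

$$\Delta\ge\sqrt{2/\pi}\;\sigma_2\,[2\Phi(\Delta/\sigma_1)-1],\tag{6.2}$$

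*then all optimal thresholds lie in $[\mu_1,\mu_2)$, and every choice of them is strictly decreasing in $\eta$. If (6.2) fails, then the optimal thresholds exceed $\mu_2$ for all small $\eta$ and tend to $\mu_2$ as $\eta\to0$. In that case no choice of them is nonincreasing.*

**Proof.** We first show that an optimal threshold is at least $\mu_1$. For $z>0$,

$$Q(\mu_1+z)-Q(\mu_1-z)=2z\Delta-A_1(z)\int_{-\Delta}^{\Delta}B_2(z+w)\,dw .$$

Among intervals of a given length, the centered one has the largest normal probability. Hence $B_2(z+w)+B_2(z-w)\le2B_2(z)\le2B_1(z)$. The difference above is therefore at least $2\Delta[z-A_1(z)B_1(z)]>0$. In (6.1), the $P_1$ term is the same at $\mu_1+z$ and $\mu_1-z$, while the $P_2$ term is larger at $\mu_1+z$. Thus $W(\mu_1+z)>W(\mu_1-z)$.

Put $a=A_2(0)=\sqrt{2/\pi}\,\sigma_2$, so that (6.2) reads $\Delta\ge aB_1(\Delta)$. Assume (6.2) and let $c\ge\mu_2$. Write

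$$z=c-\mu_2,\qquad y=c-\mu_1,\qquad b_1=B_1(y),\qquad b_2=B_2(z).$$

Then $0\le b_2<b_1<1$ and

$$Q'(c)=A_1(y)b_2-y+A_2(z)b_1-z .$$

By (2.2), $y/b_1\ge\Delta/B_1(\Delta)\ge a$. By (C), $A_1(y)<y/b_1$. Hence

$$A_1(y)b_2-y\le-(y/b_1)(b_1-b_2)\le-a(b_1-b_2).$$

Since $A_2(z)\ge a$, it follows that

$$Q'(c)\le[A_2(z)-a]b_1+ab_2-z\le A_2(z)-z-a(1-b_2).$$

The normal mean residual life is nonincreasing, so

$$A_2(z)-z=(1-b_2)\,E(\sigma_2Z-z\mid\sigma_2Z>z)\le(1-b_2)a .$$

Thus $Q'(c)\le0$, and (6.1) gives $W'(c)<0$. All optimal thresholds therefore lie in $[\mu_1,\mu_2)$.

On this interval,

$$\frac{W'(c)}{\eta(1-\eta)}=\frac{\eta}{1-\eta}P_1'(c-\mu_1)+\frac{1-\eta}{\eta}P_2'(c-\mu_2)+2Q'(c).$$

Here $P_1'(c-\mu_1)\le0<P_2'(c-\mu_2)$, so the right side is strictly decreasing in $\eta$. The comparison argument in the proof of Proposition 1 shows that the optimal thresholds are strictly decreasing.

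Now suppose that (6.2) fails. Then $Q'(\mu_2)=aB_1(\Delta)-\Delta>0$. So $Q'$ has a positive lower bound on some interval $I=[\mu_2-r,\mu_2]$ with $r>0$. On $I$ we have $P_2'(c-\mu_2)\ge0$, and the $P_1$ term contributes only $O(\eta^2)$ to $W'$. Hence $W'>0$ on $I$ for all small $\eta$.

As $\eta\to0$, $W$ converges uniformly to $P_2(c-\mu_2)$, which is strictly decreasing in $|c-\mu_2|$. The optimal thresholds therefore tend to $\mu_2$. They eventually avoid $I$, so they approach $\mu_2$ from above. □

**Remark 3.** By (2.2), condition (6.2) holds for every $\Delta>0$ exactly when $\sigma_2/\sigma_1\le\pi/2$. It also holds for QT's example with clusters $\mathrm N(1,1)$ and $\mathrm N(4,4)$. It fails for $\sigma_1=1$, $\sigma_2=2$ and $\Delta=0.5$, where its right side is about $0.611$.

### 6.2. EMCR of the *K*-means algorithm

QT's proof of their Proposition 7 uses monotonicity of the threshold. Under (6.2) its conclusion can be recovered for the optimal rule.

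**Proposition 6.** *If (6.2) holds, the EMCR of any choice of optimal rules is strictly decreasing in $\eta$ on $(0,\eta^{**}]$, where $\eta^{**}=\sigma_1/(\sigma_1+\sigma_2)$.*

**Proof.** For $c\in[\mu_1,\mu_2]$ put $y=c-\mu_1$ and $x=\mu_2-c$. Let $c^*$ be the point at which $y/\sigma_1=x/\sigma_2$.

If $c<c^*$, then $y<x$ and $A_1(y)\le A_2(x)$, and (2.2) gives $B_1(y)\ge yB_2(x)/x$. Since $\eta\le\frac12$, the number $w=(1-\eta)x-\eta y$ is positive. As in (4.3), $h\le A_2(x)$ and $h'\ge-wB_2(x)/x$. Hence

$$D=hh'+w\ge w\,[1-A_2(x)B_2(x)/x]>0 .$$

By Proposition 5, the optimal thresholds therefore lie in $[c^*,\mu_2)$, where $y/\sigma_1\ge x/\sigma_2>0$. On this interval the EMCR is

$$e=\eta\Phi(-y/\sigma_1)+(1-\eta)\Phi(-x/\sigma_2).$$

It is nonincreasing in $\eta$ at fixed $c$. With $\phi=\Phi'$, for $\eta<\eta^{**}$ we also have

$$\frac{\partial e}{\partial c}=\frac{1-\eta}{\sigma_2}\phi(x/\sigma_2)-\frac{\eta}{\sigma_1}\phi(y/\sigma_1)>0 .$$

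The optimal threshold is strictly decreasing in $\eta$, and the result follows. □

## 7. Discussion and conclusions

For two clusters satisfying the assumptions of Section 2, greater imbalance never improves the optimal *K*-means rule and never worsens the Bayes rule. This holds in every dimension and for every common scatter matrix. The optimal *K*-means rule is also never more accurate than the rule based on the nearer true mean. These conclusions remain valid when the optimal partition is not unique.

All results concern the population problem with $K=2$. In one dimension, Proposition 2 also covers the nonoptimal limits of the algorithm under homoscedasticity. In higher dimensions only global optima are treated. Finite samples, more than two clusters, and multivariate clusters with unequal scatter matrices are not covered.
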